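# Online Learning and Local Minima: The Critical Learning Rates for Smooth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical convergence theorem for online gradient descent leaves open whether the algorithm ends at a minimum or at a saddle point. We determine which learning rates lead it to the minima of an arbitrary smooth cost, however degenerate its critical points, when the noise is bounded and excites every direction. For costs of class $\mathcal C^s$ in dimension $d\ge2$, the rates $(\log t)^{-b}$ succeed almost surely when $1<b<s/d$, and can fail when $b\le1$ or $b>s/d$. For infinitely differentiable costs we obtain a necessary and sufficient condition on nonincreasing schedules.

## 1 Introduction

Bottou (1998, section 5) proved that the online gradient algorithm, applied to a smooth non convex cost, almost surely remains bounded, that the cost converges, and that the gradient tends to zero. He pointed out that this conclusion does not exclude saddle points, and that excluding them requires an assumption on the noise. Later work relaxed the hypotheses for convergence to critical points (Benaïm, 1999) (Bertsekas and Tsitsiklis, 2000) (Jin et al., 2025).

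Saddle points where the Hessian has a negative eigenvalue are known to be avoided (Pemantle, 1990) (Brandière and Duflo, 1996) (Mertikopoulos et al., 2020) (Qiu et al., 2026). Degenerate saddle points are less well understood. Karatapanis (2018) treats those of finite order in one dimension. Other results inject or modulate the noise (Gelfand and Mitter, 1991) (Zhang, Liang and Charikar, 2017) (arXiv:2612.31290).

The closest work is the large deviation analysis of Azizian et al. (2024, 2025), which concerns a constant learning rate $\gamma$ and a critical set with finitely many components. When no barrier has to be crossed, it gives escape times $\exp(o(1/\gamma))$. Such a bound does not identify a decreasing schedule that works.

The present work proves the escape time bound $\exp(\gamma^{-d/s-o(1)})$ for costs of class $\mathcal C^s$ with $s>d$. It needs no analyticity, no Łojasiewicz inequality, and no description of the critical set. We deduce a convergence theorem and show that its exponent cannot be improved.

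Section 2 states the results. Section 3 studies polynomial costs, section 4 treats general costs, and section 5 gives the counterexamples. The comment sections are not used in the proofs.

## 2 A Framework for Convergence to Minima

### 2.1 Algorithm and Basin Minima

Starting from a fixed $w_0\in\mathbb R^d$, the algorithm draws independent, identically distributed examples $z_t$ and applies a measurable update:

$$w_{t+1}=w_t-\gamma_tH(z_t,w_t),\qquad \mathbf E_zH(z,w)=\nabla C(w).\tag{2.1}$$

A *basin* is a connected component of a set $\{C<y\}$. A *basin minimum* is a point that minimizes $C$ over some basin. It is a local minimum, and no nonincreasing path leads from it to a lower cost. We write $\mathcal M$ for the closure of the set of basin minima.

### 2.2 Assumptions

i) The cost $C$ is of class $\mathcal C^s$, where $s\in\{3,4,\dots,\infty\}$ and $s>d$.

ii) The learning rates are positive and nonincreasing, and

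$$\gamma_t\log t\to0,\qquad \limsup_t\,\gamma_t(\log t)^b>0\quad\text{for some } b<s/d.\tag{2.2}$$

iii) There are $A,R_0>0$ such that $1+\mathbf E_z|H(z,w)|^2\le A\,w\cdot\nabla C(w)$ when $|w|\ge R_0$.

iv) The update $H(z,w)$ is bounded, uniformly in $z$, on bounded sets of $w$.

v) Each critical point outside $\mathcal M$ has a neighborhood on which the covariance of $H(z,w)$ is bounded below by a positive multiple of the identity.

### 2.3 Results

**Theorem 1.** *Under i)–v), the following hold almost surely.*

*(a) The sequence $w_t$ is bounded, $C(w_t)$ has a limit $C_\infty$, and $\nabla C(w_t)\to0$.*

*(b) Some limit point of $w_t$ belongs to $\mathcal M$. In particular, if every local minimum is global, then $C_\infty=\min C$.*

*(c) Whenever $C_\infty$ is isolated among the critical values, every limit point of $w_t$ is a basin minimum.*

**Theorem 2.** *Let $d\ge2$ and let $\gamma_t$ be positive and nonincreasing. There are problems satisfying iii) and iv), with noise covariance uniformly positive definite on $\mathbb R^d$, that behave as follows.*

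*(a) If $\limsup\gamma_t\log t>0$, the cost is quadratic and almost surely $\nabla C(w_t)\not\to0$.*

*(b) If $3\le s<\infty$ and $\gamma_t=O((\log t)^{-b})$ for some $b>\max(1,s/d)$, the cost is $\mathcal C^s$ and, with positive probability, $w_t$ stays forever in a closed ball disjoint from $\mathcal M$.*

*(c) If $\gamma_t=O((\log t)^{-b})$ for every $b$, the behavior in (b) occurs for a $\mathcal C^\infty$ cost.*

*When $\sum\gamma_t^2=\infty$, one can also arrange in (b) and (c) that the ball contains no local minimum and that $w_t$ converges to its center with positive probability.*

For $s=\infty$ and $d\ge 2$, condition (2.2) is therefore necessary and sufficient for a nonincreasing schedule to satisfy Theorem 1 on all problems.

### Comments

Part (a) of Theorem 1 is the classical conclusion, and its proof is standard. The contributions are parts (b) and (c), together with Theorem 2.

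Assumption iii) is a stronger form of Bottou's growth and confinement conditions. It serves only to bound the iterates and the sublevel sets. Assumption v) allows the noise to vanish at the minima, and allows its covariance to be anisotropic and to depend on $w$.

The theorem asks for slower learning rates than Bottou's and, when $d\ge3$, for more derivatives. Theorem 2 explains both changes: no square summable schedule gives the stronger conclusion, and no schedule $(\log t)^{-b}$ gives it when $s\le d$.

## 3 Polynomial Costs

In this section $P$ ranges over the polynomials on $\mathbb R^d$ of degree at most $m$, and $\delta\in(0,1)$ is fixed. Constants $K$ may change from line to line. They depend on $d,m,\delta$, and never on the coefficients of $P$.

### 3.1 Geometric Tools

We use the standard properties of semialgebraic families (Bochnak, Coste and Roy, 1998): semialgebraic choice, Hardt's triviality theorem, and uniform bounds on the numbers of connected components and of intervals of monotonicity. In particular, two points in the same component of a member of a family can be joined in it by a path taken from a fixed semialgebraic family.

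Two further results are needed. Let $S$ range over a semialgebraic family of closed sets of the same dimension.

**(F1)** There are semialgebraic families of closed sets $\emptyset=S^{-1}\subset S^0\subset\dots\subset S^{\dim S}=S$ such that each *stratum* $S^j\setminus S^{j-1}$ is empty or a $\mathcal C^1$ manifold of dimension $j$. Every unit vector tangent to this stratum at a point $q$ is the value at $q$ of a vector field on the ambient space that is tangent to all strata and has Lipschitz constant at most $K/\min(1,\operatorname{dist}(q,S^{j-1}))$.

This combines the existence of uniformly Lipschitz stratifications (Halupczok and Yin, 2018, Theorem 1.3.5) with the extension property of such stratifications (Mostowski, 1985) (Parusiński, 1988, Proposition 1.5). The latter is applied to a bump field that vanishes on $S^{j-1}$, alternating tangential projection and Kirszbraun extension. Its constant depends only on the dimension and on the constants in Mostowski's conditions.

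**(F2)** Each stratum is the union of at most $K$ pieces, in each of which any two points $q,q'$ are joined by a path of length at most $K|q-q'|$. This is the decomposition with parameters of Kurdyka and Parusiński (2006).

We apply these results to the sets

$$S_P=\{y'=0\}\cup\{y'=\epsilon_P(P(x)-y)\}\subset\mathbb R^d\times\mathbb R\times\mathbb R,\qquad \epsilon_P=\Big(1+\max_{|x|\le4}|\nabla P|\Big)^{-1}.$$

The three components of a vector in this space are written $a=(a_1,a_2,a_3)$.

Let $V$ be an $L$-Lipschitz field tangent to the strata. By density, it is tangent to both hypersurfaces everywhere. It is therefore orthogonal to $(\epsilon_P\nabla P(x),-\epsilon_P,-1)$ at the point $(x,y,\epsilon_P(P(x)-y))$. Comparing with its value at $(x,y,0)$ and dividing by $\epsilon_P$ gives, for $|x|\le4$,

$$V_3(x,y,0)=0,\qquad |V_1(x,y,0)\cdot\nabla P(x)-V_2(x,y,0)|\le2L\,|P(x)-y|.\tag{3.1}$$

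### 3.2 Perturbed Gradient Curves

A *$\sigma$-curve* of $P$ is a Lipschitz solution of

$$\dot x=-\nabla P(x)+\dot N,\qquad |N(\tau')-N(\tau)|\le\sigma|\tau'-\tau|^{1/2}.$$

Write $\Delta_J$ for the increment along the curve over a time interval $J$, and define

$$\mathcal E(J)=\Delta_JP+\frac{|\Delta_Jx|^2}{2|J|}.$$

Dividing lengths by $\rho$, costs by $\ell$ and times by $\rho^2/\ell$ turns a $\sigma$-curve into a $\sigma/\sqrt\ell$-curve of another polynomial, and divides $\mathcal E$ by $\ell$.

**Lemma 1.** *Suppose that a $\sigma$-curve on $I=[\tau,\tau+h]$ satisfies*

$$\mathcal E(J)\le\alpha\,(|J|/h)^\delta\quad\text{for all }J\subset I,\tag{3.2}$$

*with $\alpha\ge0$. Put $e=\alpha+\sigma^2+|\Delta_IP|$. Then $P(x)$ stays within $e$, and $x$ within $2\sqrt{he}$, of their initial values. If moreover $|x|\le4$ on $I$, $V$ is as in (3.1), and $a=V(x(\tau),P(x(\tau)),0)$, then*

$$|ha_2+a_1\cdot\Delta_Ix|\le|a_1|\sigma\sqrt h+KLh\,(e+\sqrt{he}).\tag{3.3}$$

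*Proof.* The first claim follows by applying (3.2) to the two sides of an intermediate time.

Put $v(x)=V_1(x,P(x(\tau)),0)$ and $Y=x-N$. Since $\dot Y=-\nabla P(x)$, estimate (3.1) gives

$$\Big|ha_2+\int_Iv(x)\cdot dY\Big|\le KLh(e+\sqrt{he}).$$

We evaluate the integral by dyadic Riemann sums, following Young (1936). Summing (3.2) over the $2^k$ dyadic subintervals of $I$ gives

$$Q_k:=\sum_J|\Delta_Jx|^2\le2h2^{-k}\big(2^{k(1-\delta)}\alpha-\Delta_IP\big)\le2he\,2^{-k\delta}.$$

By the Cauchy–Schwarz inequality, the left Riemann sums of orders $k-1$ and $k$ differ by at most $L\sqrt{Q_k}(\sqrt{Q_k}+\sigma\sqrt h)$. These bounds add up to at most $KLhe$. The sum of order zero is $a_1\cdot(\Delta_Ix-\Delta_IN)$. ∎

### 3.3 The Noise Cannot Climb

**Lemma 2.** *If a $\sigma$-curve also satisfies $|\dot N|\le\sigma/\sqrt\gamma$, then $\mathcal E(J)\le K\sigma^2(|J|/\gamma)^\delta$ for every $J$.*

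*Proof.* By scaling we assume $\sigma=\gamma=1$. Then

$$\mathcal E(J)\le\int_J\big(\dot N\cdot\dot x-\tfrac12|\dot x|^2\big)\le|J|/2.$$

The supremum $A_n$ of $\mathcal E(J)/|J|^\delta$ over all polynomials, curves and intervals with $|J|\le n$ is therefore finite. Suppose that $A_n\to\infty$.

**Step a. A limit curve.** Choose instances with $|J_n|\le n$ and $\mathcal E(J_n)\ge A_n|J_n|^\delta/2$. Then $|J_n|\to\infty$, and

$$\ell_n:=\mathcal E(J_n)+\frac{|\Delta_{J_n}x|^2}{2|J_n|}\to\infty.$$

Rescale $J_n$ to $[0,1]$, divide costs by $\ell_n$, and translate the initial point and cost to zero. We obtain $\sigma_n$-curves $x_n$ of polynomials $P_n$, with $\sigma_n\to0$. Writing $y_n=P_n(x_n)$, they satisfy

$$\mathcal E(J)\le2|J|^\delta,\qquad y_n(1)+|x_n(1)|^2=1,\qquad |x_n(1)|^2\le2.$$

It follows that $-3\le y_n\le2$ and $|x_n|^2\le10$.

All limits in $n$ are now taken along one nonprincipal ultrafilter. The pointwise limits $x,y$ satisfy $|\Delta_Jx|^2\le14|J|$ and $\Delta_Jy\le2|J|^\delta$. Set

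$$q(\tau)=(x(\tau),y(\tau),0),\qquad \varphi(\tau)=y(\tau)+2x(1)\cdot x(\tau)-\big(|x(1)|^2+\tfrac12\big)\tau.$$

Then $\varphi(0)=0$ and $\varphi(1)=1/2$. For $0<c<1/2$ let $\tau_c=\sup\{\tau:\varphi(\tau)\le c\}$. The bound on the upward increments implies that $\varphi(\tau_c)=c$, that $\varphi>c$ after $\tau_c$, and that $q$ is right continuous at $\tau_c$.

**Step b. A tangent space.** For each $c$, let $j$ be the least index such that $\lim_n\operatorname{dist}(q(\tau_c),S_{P_n}^j)=0$. Number the pieces given by (F2). For some $i$, the distance from $q(\tau_c)$ to the $i$-th piece of the $j$-th stratum also tends to zero. Uncountably many times $\tau_c$ share the same pair $(j,i)$. Among them there are a time $\tau$ and a sequence of times $\tau+h$ with $h\downarrow0$. Below, $\Delta$ denotes the increment over $[\tau,\tau+h]$.

Choose points $p_n\to q(\tau)$ in the selected pieces. Let $T_n$ be the tangent space of the stratum at $p_n$, and let $T=\lim T_n$. Since $j$ is minimal, (F1) extends the unit vectors of $T_n$ to tangent fields with a Lipschitz constant $L$ independent of $n$. The tangent space at another point $p$ of the same stratum has the same dimension, so its angle with $T_n$ has sine at most $L|p-p_n|$. Integrating along the paths of (F2) and passing to the limit gives

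$$\operatorname{dist}(\Delta q,T)\le KL|\Delta q|^2.\tag{3.4}$$

Apply Lemma 1 to the same fields with $\alpha=2h^\delta$, and pass to the limit in $n$. Since $\Delta y\to0$, we obtain, uniformly in $a\in T$,

$$a_3=0,\qquad ha_2+a_1\cdot\Delta x=o(h)|a|.\tag{3.5}$$

**Step c. A contradiction.** By (3.5), a vector of $T$ with $a_1=0$ is zero. Hence (3.4) implies $|\Delta q|=O(|\Delta x|)$. Taking for $a$ the projection of $\Delta q$ on $T$ yields

$$h\Delta y+|\Delta x|^2=o\big(h|\Delta x|+|\Delta x|^2\big).$$

Therefore $|\Delta x|=O(h)$ and $\Delta y=-|\Delta x|^2/h+o(h)$. For small $h$ this gives

$$\Delta\varphi=-\frac{|\Delta x-hx(1)|^2}{h}-\frac h2+o(h)<0,$$

which contradicts the choice of $\tau$. ∎

### 3.4 Descent at Most Levels

**Lemma 3.** *There are $\kappa\in(0,1)$ and a semialgebraic family of sets $\Sigma(P)\subset\mathbb R$, each of measure at most $1/2$, with the following property. Suppose that a $\sigma$-curve satisfies (3.2) with $1\le h\le2$ and $\alpha+\sigma^2\le\kappa$. If its initial point $x_0$ satisfies $|x_0|\le3$ and $P(x_0)\notin\Sigma(P)$, then $\Delta_IP\le-\kappa$.*

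*Proof.* Fix a small $\eta>0$. Consider the points $(x,y,y')\in S_P$ with $|x|\le4$ and $|y'|\le1$ at which every vector tangent to the stratum satisfies $|a_2|\le\eta|a|$. Let $\Sigma_0$ be the set of their heights $y$.

Choose one such point for each height, semialgebraically in $(y,P,\eta)$. Except at finitely many heights, the resulting curve is tangent to a stratum, so $(x,y')$ moves with speed at least $1/\eta-1$. These coordinates are bounded and have boundedly many intervals of monotonicity. Thus $\Sigma_0$ has measure at most $K\eta$, and it has at most $K$ components. We fix $\eta$ so that its $\eta$-neighborhood $\Sigma(P)$ has measure at most $1/2$.

Let $q_0=(x_0,P(x_0),0)$ and $\eta_j=\eta\,\omega^{j+1}$, where $\omega<1/2$ is a small constant. Take the least $j$ such that some $q\in S_P^j$ lies within $\eta_j$ of $q_0$. Then $\operatorname{dist}(q,S_P^{j-1})\ge\eta_{j-1}/2$, and the height of $q$ is outside $\Sigma_0$.

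By (F1) there is a tangent field with $|V(q)|=1$, $V_2(q)>\eta$ and Lipschitz constant at most $2K/\eta_{j-1}$. Since $|V(q_0)-V(q)|\le2K\omega$, a small enough $\omega$ ensures $V_2(q_0)\ge\eta/2$ and $|V(q_0)|\le2$.

If $\Delta_IP>-\kappa$, then $e\le2\kappa$ in Lemma 1. For small $\kappa$ the curve stays in $|x|\le4$, and (3.3) gives $\eta/2\le K\sqrt\kappa$. This is false when $\kappa$ is small enough. ∎

### Comments

Step c of Lemma 2 is related to the stratified chain rule used by Davis et al. (2020). Lai and Song (2025) have applied Lipschitz stratifications to subgradient sequences. Here the uniformity in $P$ is essential, because we next replace a smooth cost by its Taylor polynomials on small cubes, an idea due to Yomdin (1983).

## 4 General Costs

If $s=\infty$, we replace it by a finite $s\ge3$ larger than $d$ and $bd$. Constants may now depend on the problem.

### 4.1 Global Confinement

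We prove Theorem 1(a) by the differential equation method (Benaïm, 1999). Assumption iii) implies that $C$ has compact sublevel sets. It also shows that, when $|w_t|\ge R_0$ and $\gamma_t\le1/A$, the conditional expectation of $|w_{t+1}|^2-|w_t|^2$ is at most $-\gamma_t/A$. Since $\sum\gamma_t=\infty$, the iterates visit the ball of radius $R_0$ infinitely often.

Azuma's inequality, the Borel–Cantelli lemma and $\gamma_t\log t\to0$ give, almost surely,

$$\max_{k:\ \gamma_t+\dots+\gamma_k\le2}\ \Big|\sum_{i=t}^k\gamma_i\big(H(z_i,w_i)-\nabla C(w_i)\big)\mathbf 1_{|w_i|\le R_0+2}\Big|\longrightarrow0.$$

By Gronwall's lemma, late stretches of the algorithm that start in the ball of radius $R_0+1$ follow the gradient flow for one unit of time with vanishing error. The flow preserves this closed ball, and its time one map sends it into its interior. Hence $w_t$ is bounded.

If $y$ is a regular value, the time one map likewise sends $\{C\le y\}$ into a compact subset of $\{C<y\}$. Therefore $\liminf C(w_t)<y$ implies $\limsup C(w_t)\le y$. Regular values are dense by Sard's theorem, so $C(w_t)$ converges. A non critical limit point would cause infinitely many decreases of a fixed size. Thus $\nabla C(w_t)\to0$.

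### 4.2 Escape Times

We first note that *every component $G$ of a set $\{C\le y\}$ meets $\mathcal M$*. Indeed, let $O_\epsilon$ be the basin of level $y+\epsilon$ that contains $G$. The closures of the $O_\epsilon$ are nested, compact and connected, so their intersection is $G$. Their basin minima therefore accumulate in $G$.

**Proposition 4.** *Let $\mathcal K$ be a compact set, disjoint from $\mathcal M$, on which the covariance of $H$ is at least $\lambda I$ with $\lambda>0$. Let $\beta>d/s$, and let $\gamma$ be small enough. From any starting point, the algorithm with learning rates in $[\gamma/2,\gamma]$ leaves $\mathcal K$ within $\gamma^{-4}$ steps with probability at least $\exp(-\gamma^{-\beta})$.*

*Proof.* We steer the algorithm out of $\mathcal K$ with a small control, and then remove the control by a change of probability. Fix $\delta\in(0,1/9)$ with $d/s+5\delta<\beta$, and put

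$$r=\gamma^{1/s},\qquad \ell_0=\gamma^{1-3\delta},\qquad \sigma=\sqrt\gamma\,\log(1/\gamma).$$

**Step a. The controlled algorithm.** Consider

$$w_{t+1}=w_t+\gamma_t\big(-\nabla C(w_t)+u_t+\xi_t\big),$$

where the control $u_t$ depends on the past, $|\xi_t|\le K$, and

$$\Big|\sum_{t=i}^j\gamma_t\xi_t\Big|\le\frac\sigma4\Big(\sum_{t=i}^j\gamma_t\Big)^{1/2}\quad\text{for all }i\le j.\tag{4.1}$$

We give step $t$ the duration $\gamma_t$ and interpolate linearly. The *effort* is $\sum\gamma_t|u_t|^2$.

Cover $\{C\le\max_{\mathcal K}C\}$ by $O(r^{-d})$ closed cubes $Q$ of diameter $r$. The Taylor polynomial $P_Q$ of degree $s-1$ at the center satisfies

$$|C-P_Q|\le K\gamma,\qquad|\nabla C-\nabla P_Q|\le K\gamma/r\qquad\text{within distance }10r\text{ of }Q.$$

Suppose that the control is $u_t=-\nabla p(w_t)$, where $p$ is a quadratic polynomial with bounded Hessian, and that it remains bounded. The Taylor and interpolation errors perturb the velocity by $O(\gamma/r)$. For a duration of at most $r^2/\gamma$ they can be included in $N$. As long as it stays within $10r$ of $Q$, the trajectory is then a $\sigma$-curve of $P_Q+p$, with $|\dot N|\le\sigma/\sqrt\gamma$. Lemma 2 gives (3.2) with

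$$\alpha=K\sigma^2\gamma^{-2\delta}=o(\ell_0).\tag{4.2}$$

The control proceeds in *stages*. A stage that begins with cost $y$ ends as soon as $C(w_t)\le y-\kappa\ell_0/2$ or $w_t\notin\mathcal K$. Every instruction below is interrupted when the stage ends. During the stage we therefore have $P_Q-y\ge-\ell_0$ on the part of the trajectory near $Q$. Prescribed durations are rounded up to the next iterate.

We say that $w_t$ is *at* a point $x$ if $|w_t-x|\le2\sigma$ and $C\le C(x)+\gamma^{\delta/2}\ell_0$ on the segment $[w_t,x]$.

**Step b. Transfers near one cube.** Put $P=P_Q-y$. In a *transfer of type $(R,\ell)$*, the current point $w$ and a target $x^*$ belong to a connected subset of $\{P\le\ell\}$ of diameter at most $R$. The goal is to end the stage or to arrive at $x^*$.

We show that a transfer of type $(2r,\ell_0)$ with target in $Q$ needs effort at most $K\gamma^{-\delta}\ell_0$. The construction is recursive. It uses a small constant $\epsilon\le1/15$, and all its calls will satisfy $\ell_0\le\ell\le K\gamma^{-\delta}\ell_0$.

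*The case $R\le\sqrt\ell$.* Let $L\ge1$ be a Lipschitz constant of $\nabla C$ on a large ball. Put $G=|\nabla C(w)|$, and let $M$ be a large constant.

If $G\ge M\sqrt\ell$, use no control for the duration $h=1/(10L)$. The displacement is at most $2hG$, the gradient changes by at most $G/4$, and the cost falls by at least $hG^2/3\ge3\ell$. The stage ends.

Otherwise use $u_t=\nabla C(w_t)+x^*-w$ for one unit of time. The effort is at most $K\ell$, and the final point is within $2\sigma$ of $x^*$. On the segment joining them the cost varies by at most $K\sigma\sqrt\ell\le\gamma^{\delta/2}\ell_0$. We have arrived at $x^*$.

*The case $R>\sqrt\ell$.* Join $w$ to $x^*$ by a path $\Gamma:[0,1]\to\{P\le\ell\}\cap\bar B(w,R)$ taken from a fixed semialgebraic family. Its length is at most $KR$. With $\rho=\epsilon R$, define

$$g_\theta(x)=P(x)+\frac{\ell}{\rho^2}|x-\Gamma(\theta)|^2,\qquad F_\theta=\{g_\theta\le5\ell\}\cap\bar B(\Gamma(\theta),3\rho).$$

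Let $\Sigma_\theta$ be the set given by Lemma 3 for the polynomial $g_\theta(\Gamma(\theta)+\rho\,\cdot)/\ell$. Cut $[2,3]$ into closed intervals of a small constant length $\mu\le\kappa$. Since $\Sigma_\theta$ has measure at most $1/2$ and boundedly many components, one of them misses $\Sigma_\theta$.

We can therefore find $0=\theta_0<\dots<\theta_k=1$, with $k\le B$, such that on each $(\theta_i,\theta_{i+1})$ the family $F_\theta$ is topologically trivial and a fixed interval $[c_i,c_i+\mu]\subset[2,3]$ misses $\Sigma_\theta$. The constant $B$ *does not depend on $\epsilon$*, because $P,w,x^*,R,\rho,\ell$ are parameters of a single semialgebraic family.

Suppose that $w_t$ is at $\Gamma(\theta_i)$. Then $g_{\theta_i}<2\ell$ on the segment joining these points. We raise $\theta$ to $\theta_{i+1}$ by repeating two operations, each round starting with $g_\theta(w_t)\le c_i\ell$.

1. Without moving $w_t$, increase $\theta$ until $\Gamma$ has covered the length $\mu\rho/10$. Stop the repetition if $\theta_{i+1}$ is reached. Since $P(w_t)\ge-\ell$, we initially have $|w_t-\Gamma(\theta)|\le2\rho$. Thus $g_\theta(w_t)$ grows by at most $\mu\ell$.
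2. If now $g_\theta(w_t)>c_i\ell$, apply $u_t=-2\ell(w_t-\Gamma(\theta))/\rho^2$ for the duration $\rho^2/\ell$. The added Hessian is at most $2/\epsilon^2$. By (4.2) and $P\ge-\ell$, the trajectory cannot reach the boundary of $F_\theta$. Lemma 3, after rescaling, shows that $g_\theta$ falls by at least $\kappa\ell$. This restores $g_\theta(w_t)\le c_i\ell$.

Each use of operation 2 needs effort at most $K\ell$. There are at most $K/\epsilon$ uses along the whole path.

For $\theta$ just above $\theta_i$, the segment $[w_t,\Gamma(\theta)]$ lies in $F_\theta$. Afterwards both points remain in $F_\theta$ while they and $\theta$ vary continuously. By triviality they stay in the same component of $F_\theta$ for $\theta<\theta_{i+1}$. A Hausdorff limit of these components is a connected subset of $F_{\theta_{i+1}}$ containing $w_t$ and $\Gamma(\theta_{i+1})$. A transfer of type $(6\epsilon R,5\ell)$ now takes us to $\Gamma(\theta_{i+1})$, and we continue with the next interval.

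Each transfer makes at most $B$ recursive calls, and the depth is at most $n=1+\log(1/\gamma)/\log(1/(6\epsilon))$. We fix $\epsilon$ so small that $(5B)^n\le K\gamma^{-\delta}$. This gives the announced bounds on $\ell$ and on the effort. The distances $R$ decrease geometrically, so all uses of $P_Q$ take place within $10r$ of $Q$. All controls have size $O(\sqrt\ell)=o(1)$.

**Step c. Crossing the cubes.** Let $x_Q$ be the center of $Q$. Call a level *bad for $Q$* if it lies within $\ell_0$ of the set $\ell_0\,\Sigma\big(P_Q(x_Q+r\,\cdot)/\ell_0\big)$.

Consider a stage that begins at $w$ with cost $y$. The components of the sets $Q\cap\{P_Q\le y+K\gamma\}$ form a finite closed cover of $\{C\le y\}$, with boundedly many members per cube. The component of $\{C\le y\}$ containing $w$ meets $\mathcal M$. Hence there is a chain of distinct members of this cover, each meeting the next, that leads from $w$ to a cube meeting $\mathcal M$. Choose a waypoint in each successive intersection. Arriving at the last one implies leaving $\mathcal K$.

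Suppose that we are at a waypoint, or at $w$, and that the next member of the chain belongs to the cube $Q$.

- If $y$ is bad for $Q$, perform a transfer of type $(2r,\ell_0)$ to the next waypoint.
- Otherwise use no control for the duration $r^2/\ell_0$. Initially $y-\ell_0\le P_Q(w_t)\le y+o(\ell_0)$. By (4.2), the displacement is at most $3r$ while the stage lasts. Lemma 3 lowers $P_Q$ by at least $\kappa\ell_0$, so the stage ends.

Every stage therefore ends. The initial costs of successive stages decrease by at least $\kappa\ell_0/2$. There are thus at most $K/\ell_0$ stages, and at most $K$ of them have a bad level for a given cube. Altogether there are at most $Kr^{-d}$ transfers of type $(2r,\ell_0)$.

Each of them contains at most $K\gamma^{-\delta}$ prescribed durations, and every prescribed duration takes at most $2\gamma^{-2}$ steps. The controlled algorithm therefore leaves $\mathcal K$ within $\gamma^{-4}$ steps, with

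$$\sum_t|u_t|^2\le K\gamma^{-1}r^{-d}\gamma^{-\delta}\ell_0=K\gamma^{-d/s-4\delta}.\tag{4.3}$$

For fixed $\gamma$, the geometric choices involve finitely many Taylor polynomials and can be made semialgebraically. The control is therefore measurable.

**Step d. Removing the control.** Put $\zeta_t=\nabla C(w_t)-H(z_t,w_t)$, and let $\Xi_t$ be its conditional covariance. Along the original algorithm, compute $u_t$ by the rules above and set $\xi_t=\zeta_t-u_t$. Set all further controls to zero once (4.1) fails or the iterate leaves $\mathcal K$. Then (4.3) holds for every realization.

Define a probability $\mathbf Q$ by multiplying the conditional law of $z_t$ by $1+u_t\cdot\Xi_t^{-1}\zeta_t$, understood as $1$ when $u_t=0$. This factor is positive for small $\gamma$. Its mean is one and its second moment is at most $\exp(|u_t|^2/\lambda)$.

Under $\mathbf Q$ the $\xi_t$ are bounded martingale differences. By Azuma's inequality, (4.1) fails during the first $\gamma^{-4}$ steps with probability at most $K\gamma^{-8}\exp(-\log^2(1/\gamma)/K)\le1/2$. The Cauchy–Schwarz inequality and (4.3) give

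$$\tfrac14\le\mathbf Q(\text{exit})^2\le\mathbf P(\text{exit})\,\exp\big(K\gamma^{-d/s-4\delta}\big).\qquad∎$$

### 4.3 Convergence to the Basin Minima

Let $\mathcal K$ be as in Proposition 4. By (2.2) we can choose $b>0$ and $\beta>d/s$ such that $b\beta<1$ and $\gamma_T\ge(\log T)^{-b}$ for infinitely many $T$.

For such a $T$, cut $[T/2,T]$ into blocks of $\lceil\gamma_T^{-4}\rceil$ steps. There are $T^{1-o(1)}$ blocks, and the learning rate falls by more than one half in only $O(\log\log T)$ of them. In each other block, the conditional probability of visiting the complement of $\mathcal K$ is at least $\exp(-(\log T)^{b\beta})=T^{-o(1)}$. The probability of staying in $\mathcal K$ throughout $[T/2,T]$ thus tends to zero. Almost surely, the iterates do not remain in $\mathcal K$ from some time on.

Let $\mathcal U$ be the open set of points outside $\mathcal M$ near which the covariance is uniformly positive definite. Exhaust it by countably many compact sets. We conclude that, almost surely, the limit set $\Omega$ of $w_t$ is not contained in $\mathcal U$. Since $\Omega$ consists of critical points, assumption v) implies that it meets $\mathcal M$. This proves Theorem 1(b).

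Suppose now that $y=C_\infty$ is the only critical value in $[y-\epsilon,y+\epsilon]$. The set $\Omega$ is connected, so it lies in one basin $O$ of level $y+\epsilon$. By (b), $O$ contains a basin minimum $x$ whose cost is close to $y$, hence equal to $y$.

For $y<y_1<y+\epsilon$, the gradient flow retracts $O$ onto $O\cap\{C\le y_1\}$. These compact sets are connected, and so is their intersection $O\cap\{C\le y\}$. This intersection is therefore contained in the basin over which $x$ is minimal. Hence $C\ge y$ on $O$, and every point of $\Omega$ minimizes $C$ over $O$. This completes the proof of Theorem 1. ∎

## 5 Examples of Failure

### 5.1 Learning Rates That Decrease Too Slowly

Take $C(w)=|w|^2/2$ and $H(z,w)=w-z$, with $z$ uniform on $\{-1,1\}^d$. Almost surely, for all large $T$, the first coordinate of $z_t$ equals $1$ during $\lfloor\frac12\log_2T\rfloor$ consecutive steps of $[T/2,T]$.

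Suppose that $w_t\to0$. Such a run then moves $w_t$ by at least a constant times $\gamma_T\log T$. This is impossible when $\limsup\gamma_T\log T>0$, which proves Theorem 2(a).

### 5.2 A Trap Without Barriers

We construct a long flat valley that winds into the origin. Its width oscillates in such a way that the noise pushes the algorithm inwards.

Fix a real number $D$ with $d/2<D<d$, so that $D>1$, and an integer $n\ge1$. Put $r=r(w)=|w|^{n+2}$. The construction takes place in a small neighborhood of the origin. We write $c,K$ for positive constants, and $\asymp$ for comparison up to such constants.

**Step a. The valley.** Since $1<D<d$, there is a map $G:[0,1]\to\mathbb R^d$ with $G(0)=0$ and $|G(\tau)-G(\tau')|^D\asymp|\tau-\tau'|$ (Assouad, 1983). We smooth it at the scale $r$.

The change of variables $w\mapsto w/r(w)$ turns this scale into unit scale, with bounded distortion and bounded rescaled derivatives. In the new variables, follow $G$ at bounded distance by a lattice path as $\tau$ decreases to zero. Erase its loops chronologically, round its corners in a fixed smooth way, and map it back. We obtain an embedded curve $\Gamma$ that tends to the origin, has bounded derivatives at scale $r$, and has a tubular neighborhood of radius $\asymp r$.

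Parametrize it by $\theta$ with $|\Gamma'(\theta)|=r$, and give it the measure $d\mu=r^Dd\theta$. Label each remaining lattice vertex by the parameter $\tau$ of its last visit. The labels are monotone. Consecutive labels differ by $O(r^D)$, and a label interval of length $r^D$ holds $O(1)$ vertices. For $p,p'\in\Gamma$ we therefore have

$$\mu(\text{arc from }p\text{ to }p')+r(p)^D\asymp|p-p'|^D+r(p)^D.\tag{5.1}$$

In particular, a small ball centered on $\Gamma$ of radius $R\ge r$ has measure $\asymp R^D$, and $\phi_0(\theta):=\mu(\Gamma[\theta,\infty))\asymp|\Gamma(\theta)|^D$.

Let $\rho$ be the distance to $\bar\Gamma=\Gamma\cup\{0\}$, and put $\bar\rho=\rho+r$. Near $\Gamma$, let $\theta$ be the parameter of the nearest point, and let $\nu=\rho/r(\Gamma(\theta))$. The *tube* is $\{\nu<c_0\}$ for a small constant $c_0$.

**Step b. The walls.** Let $\Phi_1(w)=\int|w-p|^{-2D}d\mu(p)$. Outside the tube, (5.1) gives $\Phi_1\asymp\rho^{-D}$ and $\operatorname{tr}\nabla^2\Phi_1\asymp\rho^{-D-2}$.

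In the tube, $\Phi_1\asymp r^{-D}\nu^{1-2D}$. Moreover $(w-p)\cdot\nabla\rho\ge\rho-K|w-p|^2/r$ for $p\in\Gamma$. Differentiating under the integral gives $-\partial_\rho\Phi_1\ge c\,\Phi_1/\rho$ when $c_0$ is small.

Let $\chi$ be a smooth nonincreasing cutoff, equal to one near zero and supported in $[0,c_0)$. With $k=2D+1$, put

$$\Phi_0=r(\Gamma(\theta))^{-D}\chi(\nu)\,\nu^{-k}e^{-k\cos\theta},\qquad Z=\frac1{\Phi_0+\Phi_1},$$

and set $Z=0$ on $\bar\Gamma$. We have $Z\asymp r^D\nu^k$ in the tube and $Z\asymp\rho^D$ outside. Off $\bar\Gamma$,

$$Z\le K\rho^D,\qquad|\nabla^jZ|\le K_jZ\rho^{-j}\quad(j\ge1),\tag{5.2}$$

$$|\nabla Z|\ge cZ/\rho\quad\text{or}\quad\lambda_{\min}(\nabla^2Z)\le-cZ/\rho^2.\tag{5.3}$$

The first alternative of (5.3) holds throughout the tube. Outside, (5.3) follows from the identity $\operatorname{tr}\nabla^2Z=2|\nabla Z|^2/Z-Z^2\operatorname{tr}\nabla^2\Phi_1$.

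Cover the complement of $\{\nu<c_0/2\}\cup\{0\}$ by balls $B_i$ centered in it, of radius $\rho_i/10$, where $\rho_i$ is the value of $\rho$ at the center. Choose them to fall into finitely many classes, with disjoint doubles within each class. We perturb $Z$, one class at a time, so that

$$|\nabla Z|\ge c\rho^{D-1}\quad\text{on every sphere }\partial B_i.\tag{5.4}$$

After rescaling, $\rho_i^{1-D}\nabla Z$ is a uniformly Lipschitz map on the unit sphere. The $\epsilon'$-neighborhood of its image has volume at most $K\epsilon'$. Some vector of norm at most $\epsilon$ is therefore at distance at least $c\epsilon^d$ from this image. Subtract the corresponding linear function, cut off between $B_i$ and its double.

For each new class, take $\epsilon$ much smaller than the margins already obtained. This gives (5.4), and preserves (5.2), (5.3) and the gradient bound in the tube. By (5.2), a bound of the form (5.4) also holds on a shell of thickness $c\rho_i$ around each sphere.

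**Step c. A Lyapunov function.** Choose a smooth $2\pi$-periodic function $p$ with $|p'|\le1/2$, and with $p''>0$ wherever $\sin\theta\le3/4$. In the tube put

$$\vartheta=\theta+p(\theta)+\tfrac12(1+p'(\theta))\big(\sin\theta-\tfrac12\big)\nu^2.$$

As $\nu\to0$ and $w\to0$, the vector $\nabla Z$ is a positive multiple of

$$\nabla\rho/\rho-\sin\theta\,\nabla\theta+o(1/r).$$

Since $\nabla\rho\perp\nabla\theta$, the scalar product of this last vector with $\nabla\vartheta$ is $-(1+p'+o(1))/(2r^2)<0$.

On $\Gamma$, the second derivative of $\vartheta$ is $(p''+o(1))/r^2$ in the tangent direction, and $(1+p')(\sin\theta-\frac12)/r^2$ in a normal direction. One of these is at least $c/r^2$. Also $\phi_0'=-r^D$ and $\phi_0''=o(r^D)$. For a small $c_1<c_0/4$, we obtain on $\{\nu\le c_1\}$

$$\nabla[\phi_0(\vartheta)]\cdot\nabla Z\ge0,\qquad\lambda_{\min}\big(\nabla^2[\phi_0(\vartheta)]\big)\le-cr^{D-2}.\tag{5.5}$$

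Let $\chi_0$ be a cutoff supported in the tube and equal to one on $\{\nu\le c_0/2\}$. For $i\ge1$, let $\chi_i$ equal one on $B_i$ and fall to zero within its shell. Let $\phi_i$ be the value of $\phi_0$ at a point of $\bar\Gamma$ nearest to the center of $B_i$, with value zero at the origin. Define

$$\phi=\frac{\chi_0\,\phi_0(\vartheta)+\sum_{i\ge1}\chi_i\phi_i}{\chi_0+\sum_{i\ge1}\chi_i}.$$

By (5.1), the averaged values differ by $O(\bar\rho^D)$. Hence $|\nabla^j\phi|\le K_j\bar\rho^{D-j}$ for $j\ge1$. At each point outside $\{\nu\le c_1\}$, either $\phi$ is locally constant or $|\nabla Z|\ge c\bar\rho^{D-1}$. For a large constant $\Lambda$ we thus have $|\nabla\phi|\le\frac\Lambda2|\nabla Z|$ there.

Put $U=\phi+\Lambda Z$. Define the *core* as $\{\nu\le c_2\}$, where $c_2\le c_1$ is so small that $\Lambda\nabla^2Z$ is negligible in (5.5). This is possible because $k>3$. Collecting the estimates, we have on a punctured neighborhood of the origin:

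- **(P1)** $U\asymp|w|^D$, and $|\nabla^jU|\le K\bar\rho^{D-j}$ for $j=1,2,3$.
- **(P2)** In the core, $\nabla U\cdot\nabla Z\ge0$ and $\lambda_{\min}(\nabla^2U)\le-c\bar\rho^{D-2}$.
- **(P3)** Outside the core, $Z\asymp\bar\rho^D$ and $\nabla U\cdot\nabla Z\ge c|\nabla U|^2$. Moreover, either $\lambda_{\min}(\nabla^2U)\le-c\bar\rho^{D-2}$ or $|\nabla U|\ge c\bar\rho^{D-1}$.

The lower bound on $U$ comes from $\phi$ when $\rho/|w|$ is small, and from $Z$ otherwise. For $c_2<\nu\le c_1$, property (P3) follows from $\nabla U\cdot\nabla Z\ge\Lambda|\nabla Z|^2\ge c\bar\rho^{2D-2}$.

### 5.3 Learning Rates That Decrease Too Quickly

**Step a. The problem.** Put $\zeta_t=(\log t)^{-1-3/n}$. We choose a convex, strictly increasing function $\eta$ on $[0,\infty)$ with $\eta(0)=\eta'(0)=0$ and

$$\gamma_t\le\zeta_t\,\eta'(\zeta_t)\quad\text{for large }t.\tag{5.6}$$

For Theorem 2(b), take $\eta(Z)=Z^q$. Choose $D,q,n$ so that $q>\max(1,s/D)$ and $q(1+3/n)<b$.

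For Theorem 2(c), the ratio $\gamma_t/\zeta_t$ decays faster than every power of $\zeta_t$. Take $\eta'(Z)=\sum_{j\ge0}a_j\psi(2^jZ)$, where $\psi$ increases smoothly from $0$ to $1$ on $[1/2,1]$ and is constant elsewhere, and

$$a_j=2^{-j^2}+\sup\{\gamma_t/\zeta_t:\zeta_t\le2^{1-j}\}.$$

This $\eta$ is smooth, and all its derivatives vanish at zero.

Near the origin set $C=\eta(Z)$. By (5.2) it is of class $\mathcal C^s$ or $\mathcal C^\infty$, respectively. Subtract a small bump around a point of $\Gamma$ whose arc to the origin lies in this neighborhood. Then extend $C$ so that it equals $|w|^2$ far away.

A small enough ball $\mathcal B$ around the origin contains no basin minimum. Indeed, the points of $\bar\Gamma\cap\mathcal B$ are connected within $\{C\le0\}$ to negative values, and its other points are not local minima by (5.3).

Let $v(w)$ be a Borel unit eigenvector for the least eigenvalue of $\nabla^2U(w)$, chosen arbitrarily where this matrix is undefined. With $z=(z',z'')$ uniform on $[-\sqrt3,\sqrt3]\times[-\sqrt3,\sqrt3]^d$ and a small constant $\epsilon>0$, put

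$$H(z,w)=\nabla C(w)+z'v(w)+\epsilon z''.$$

Assumptions iii) and iv) hold, and the covariance is at least $\epsilon^2I$.

**Step b. The expected variations.** Let $F(U)=\exp(-U^{-n})$ and $W=F(U)$, with $W(0)=0$. Consider one step from a point of $\mathcal B$, with any rate $\gamma\le\gamma_t$ and with $t$ large.

If $U^{-n}\ge4\log t$, then $W\le t^{-2}$ after the step, because $U$ changes by $O(\gamma_t)$.

Otherwise $r^D\asymp U^{n+2}\gg\zeta_t\gg\gamma$. We have $F''/F'\le nU^{-n-1}\le KUr^{-D}$, and $F'$ changes by a bounded factor during the step. Expand $U$ with a third order remainder and $F$ with a second order remainder. By (P1),

$$\frac{\mathbf E\,\Delta W}{F'(U)}\le-\gamma\,\eta'(Z)\,\nabla U\cdot\nabla Z+\frac{\gamma^2}2\Big[\lambda_{\min}(\nabla^2U)+K(\epsilon^2+o(1))\bar\rho^{D-2}\Big]+K\gamma^2\frac U{r^D}|\nabla U|^2.$$

Here $o(1)$ collects $|\nabla C|^2$, $\gamma/\bar\rho$ and $\gamma^2\bar\rho^{D-2}r^{-D}$. It is uniformly small when $\mathcal B$ is small and $t$ is large.

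In the core, the last term is at most $K\gamma^2U\bar\rho^{D-2}$, and (P2) absorbs it. Outside the core, (P3) bounds the last two terms together by

$$-c\gamma^2\bar\rho^{D-2}+K\gamma^2r^{-D}|\nabla U|^2.$$

There $Z\ge\zeta_t$, so (5.6) gives $\eta'(Z)\gg\gamma r^{-D}$, and the first term absorbs the positive part. In both regions,

$$\mathbf E\,\Delta W\le-c\,\gamma^2\bar\rho^{D-2}F'(U).\tag{5.7}$$

Hence $\mathbf E\,\Delta W\le t^{-2}$ everywhere on $\mathcal B$, for all $t$ beyond some $t_0$.

**Step c. Trapping.** Let $\mathcal B'$ be the concentric closed ball of half the radius, and let $\omega>0$ be the infimum of $W$ on $\mathcal B\setminus\mathcal B'$. Increase $t_0$ so that $\sum_{t\ge t_0}t^{-2}\le\omega/4$.

Multiplying $C$ and $H$ by a small constant amounts to decreasing all the rates, which preserves Step b. Starting from $w_0=0$, we can thus ensure that the iterates lie in $\mathcal B'$ up to time $t_0$, that $W(w_{t_0})\le\omega/4$, and that no step jumps from $\mathcal B'$ out of $\mathcal B$.

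The process $W(w_t)+\sum_{i\ge t}i^{-2}$, for $t\ge t_0$ and stopped on leaving $\mathcal B'$, is a nonnegative supermartingale. The maximal inequality shows that $w_t$ stays in $\mathcal B'$ forever with probability at least $1/2$. This proves Theorem 2(b) and (c).

**Step d. Removing the flat local minima.** Suppose that $\sum\gamma_t^2=\infty$. On the trapping event $W(w_t)$ converges, and (5.7) forces its limit to be zero. By Egorov's theorem there are constants $\epsilon_t\to0$ such that the event $E=\{w_t\in\mathcal B',\ |w_t|\le\epsilon_t\text{ for all }t\}$ has positive probability.

Subtract $f(\phi)$ from $C$ on $\mathcal B$, cutting off outside, and subtract its gradient from $H$. Here $f$ is smooth, $f'>0$ on $(0,\infty)$, and all derivatives of $f$ vanish at zero. The new cost has the same regularity. Taking for $f'$ a sum of dyadic bumps with small enough coefficients makes

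$$\sum_t\ \sup_{w\in\mathcal B',\,|w|\le\epsilon_t}|\nabla[f(\phi)](w)|$$

as small as we wish. Since $z''$ is uniform, shifting $H$ by a vector $a$ changes its law by at most $K|a|$ in total variation. Coupling step by step shows that $E$ keeps a positive probability.

It remains to check that the new cost has no local minimum in $\mathcal B$.

- The origin is not one, since the cost decreases along $\Gamma$.
- In a thin enough core, $\nabla\phi$ is nonzero and nearly tangent to $\Gamma$, while $\nabla Z$ is zero or nearly normal. There is no critical point there.
- Outside the core, $|\nabla\phi|\le K|\nabla Z|$ and $Z\ge c\phi^{n+2}$. We may take $f'(\phi)$ much smaller than $\eta'(Z)$. The critical points are then those of $Z$. Near them $\phi$ is constant, and (5.3) gives a direction of negative curvature.

This completes the proof of Theorem 2. ∎

### Comments

The example assembles several known ideas. Fractal arcs of critical points go back to Whitney (1935). Transport by state dependent noise is the ratchet effect of Büttiker (1987). David, Feneuil and Mayboroda (2019) regularize distances by potentials such as $\Phi_1$. Perturbing one class of balls at a time is a device of Donaldson (1996).

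## 6 Conclusion

With noise that excites every direction, online gradient descent reaches the minima of a smooth cost, in the sense of Theorem 1, without any assumption on its saddle points. The admissible learning rates are governed by the ratio $s/d$ between smoothness and dimension. For infinitely differentiable costs in dimension at least two, they are exactly the nonincreasing schedules satisfying (2.2).

Two questions remain open. The borderline $b=s/d$ is not decided for finite $s$. The counterexamples use a noise covariance that varies rapidly with the parameter, and a smooth covariance might allow faster schedules.
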